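\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\I}{\mathbb{I}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{The Least Disclosure Risk at Which a Distribution Curve Can Be Estimated}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Masked numerical data should let an analyst recover the distribution curve without letting an intruder recover a value. We find the exact exponent governing these two aims when records are masked independently by a fixed rule. Values lie in $[0,1)$, and the disclosure risk $R(d)$ is the best chance of guessing a uniformly distributed value to within $d$. For each $\beta\in(0,1)$ we construct a rule with $R(d)\le d^{1-\beta-o(1)}$ as $d\to0$, under which the curve has an exactly unbiased estimator of variance at most $1/(4n\beta)$ at every point, for every sample size $n$ and every continuous distribution. Any rule giving this accuracy for all $n$ and all continuous distributions, even with biased estimators, has $R(d)\ge c\,d^{1-\beta}$. Thus efficiency and the best risk exponent add up to one. For $k$ sensitive variables, suppose that the chance of guessing all of them is held to $d^{k-\beta-o(1)}$ by rules that may depend on $d$. Then the best worst-case variance for the joint distribution function is asymptotic to $k!/(n(4\beta)^k)$ as $\beta\to0$. In this limit, masking the variables separately is worse by a factor of at least $k^k/k!$.
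\end{abstract}

\section{Introduction}

Whoever publishes a sensitive numerical variable, such as income, has two obligations:
\begin{enumerate}
\item[(i)] the distribution of the variable should remain estimable;
\item[(ii)] the value belonging to a given person should remain hard to guess.
\end{enumerate}
A masking method is usually judged by comparing it with other methods on these two counts. Such a comparison does not tell us how much disclosure is unavoidable.

Dalenius and Reiss (1982) \cite{DR} proposed swapping, which preserves the curve of the whole file by detaching values from their records. Fuller (1993) \cite{Fu} studied additive noise, which leaves each value in its record but turns estimation of the curve into deconvolution. Ghatak and Roy (2018) \cite{GR1} estimated quantiles under additive noise and measured risk by the probability that a guess falls within $d$ of the true value. In \cite{GR2} they introduced conditional masking, which swaps a value with probability $p$ and otherwise adds normal noise. For $p>1/2$ they obtained an unbiased estimator of the distribution curve. This estimator exists because a proportion $p$ of the published values are exact copies of original ones. They left confidence intervals and several sensitive variables as open problems.

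Their work raises a basic question. Does an unbiased curve with variance of order $1/n$ require some values to be published exactly? If it does not, how small can the chance of a guess within $d$ be?

We answer this for rules that mask each record independently. Exact values are not required. The empirical distribution function of the raw data has worst-case variance $1/(4n)$, so we call $\beta$ the \emph{efficiency} when the worst-case mean squared error is $1/(4n\beta)$. Among rules that have efficiency at least $\beta$ for every $n$ and every continuous distribution,
\[
\text{the least possible disclosure risk is } d^{\,1-\beta+o(1)}\qquad(d\to0).
\]
The optimal rule moves the random choice in conditional masking from the records to the digits. It publishes about a fraction $\beta$ of the digits of every value, together with a few parity checks. It also yields estimates of moments, quantiles and correlation, and confidence intervals. For several variables we find the leading constant as the permitted disclosure exponent $\beta$ tends to zero, and we show that the variables must be masked jointly to attain it.

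The closest quantitative results concern local differential privacy. Cormode, Kulkarni and Srivastava (2019) \cite{CKS} estimated the curve on a grid of $N$ points with variance of order $\log^2N/n$. Edmonds, Nikolov and Ullman (2020) \cite{ENU} proved a $\log^2N$ lower bound on the sample size. Liu, Chang and Hu (2026) \cite{LCH} found the minimax order for smooth densities. The lower bounds in these papers concern a bounded privacy parameter, where the variance constant must grow with the resolution. We keep that constant fixed and ask how much protection is left. Our risk is a form of maximal leakage \cite{IWK}, which P\"a\"akk\"onen (2026) \cite{Pa} optimises for additive noise under a moment constraint. Miltersen, Nisan, Safra and Wigderson (1998) \cite{MNSW} showed that a single message allowing a number to be compared with any threshold must carry a constant fraction of its digits. This points to a power law, but does not identify the exponent. To our knowledge, the exact exponent and the constant for several variables are new.

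Several ingredients are borrowed. Comparing numbers through hashes of their prefixes goes back to Nisan (1993) \cite{Ni}, and the bias correction for hash collisions is that of local hashing \cite{WBLJ}. Srinivasan and Yehudayoff (2023) \cite{SY} used the Hilbert kernel to build a hard distribution for comparing numbers, together with its $L^2$ bound. We need instead the behaviour of this kernel on $L\log^kL$, where sharp one-variable inequalities are due to Pichorides (1972) \cite{Pi} and Ess\'en, Shea and Stanton (2002) \cite{ESS}. Combining a bound on Fisher information with the van Trees inequality follows \cite{BHO}.

Section 2 describes the model and the masking rule and states the results. Section 3 discusses their scope. All proofs are in the Appendix.

\section{Basic Problem}

Let $X_1,\dots,X_n$ be i.i.d.\ with an unknown continuous distribution function $G$ on $[0,1)$. A variable with another range can first be mapped into $[0,1)$ by a fixed increasing function, and distances are then measured on that scale.

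A \emph{masking rule} is a Markov kernel $Q$ from $[0,1)$ to a standard Borel space. The published records $Z_i\sim Q(\cdot\mid X_i)$ are drawn independently given the data, and everyone knows $Q$. The \emph{disclosure risk} is
\begin{equation}\label{risk}
R_Q(d)=\sup_\tau P[\,|\tau(Z)-X|<d\,],\qquad X\text{ uniform on }[0,1).
\end{equation}
This is the measure of \cite{GR1,GR2}, taken over all possible guesses $\tau$. An intruder whose prior for $X$ has density at most $g_1$ succeeds with probability at most $g_1R_Q(d)$. Publishing nothing gives a risk of $2d$ for $d\le1/2$.

We now describe \emph{digit masking} with parameter $\beta\in(0,1)$. Use binary expansions that do not end in a string of ones. Divide the digit positions into consecutive blocks numbered $m=m_0,m_0+1,\dots$, where $m_0=\lceil1/(1-\beta)\rceil$ and block $m$ has $m$ positions. Put
\[
w_m=\lceil\beta m\rceil+1\le m,\qquad p_m=\frac{w_m}{m},\qquad
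c_m=\Big\lceil\log_2\Big(1+\frac{2m(m+1)}{\beta}\Big)\Big\rceil .
\]
A value $x$ is masked as follows, with all random choices independent.
\begin{enumerate}
\item In block $m$, choose a \emph{window} of $w_m$ cyclically consecutive positions with a uniform starting point. The end of the block cuts the window into at most two intervals, called \emph{runs}.
\item For each run $I$, publish $I$ and the digits $x_I$ of $x$ in it.
\item Let $x_{<I}$ be the vector of all digits preceding $I$. If $I$ lies in block $m$, draw a uniformly random binary matrix $B_I$ with $c_m$ rows. Publish $B_I$ and the parity checks $B_Ix_{<I}\pmod 2$.
\end{enumerate}

\subsection{Estimation of the Distribution Curve}

Fix $t\in[0,1)$. For a run $I$ in block $m=m(I)$, let $s_I$ be $1$, $0$ or $-1$ according as $x_I$ is lexicographically greater than, equal to or less than $t_I$. Define
\begin{equation}\label{est}
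D_I=\frac{2^{c_m}\,\I[B_Ix_{<I}=B_It_{<I}]-1}{2^{c_m}-1},\qquad
S_t=\sum_I\frac{s_ID_I}{p_{m(I)}},\qquad T_t(Z)=\frac{1-S_t}{2}.
\end{equation}
These quantities depend only on $t$ and the published record $Z$. The estimator of the curve is $\hat G(t)=n^{-1}\sum_iT_t(Z_i)$.

\begin{thm}\label{unb}
Under digit masking, for all $x\ne t$,
\[
E[T_t(Z)\mid X=x]=\I[x\le t],\qquad \Var[T_t(Z)\mid X=x]\le\frac{1-\beta}{4\beta}.
\]
Hence, for every $n$, every $t$ and every continuous $G$, the estimator $\hat G(t)$ is unbiased and
\[
n\Var\hat G(t)\le G(t)(1-G(t))+\frac{1-\beta}{4\beta}\le\frac1{4\beta}.
\]
\end{thm}

The same variance bound can be had by publishing each value in full with probability $\beta$ and suppressing it otherwise. That rule has $R_Q(d)\ge\beta$ for every $d$.

\subsection{Estimation of Moments, Correlation and Quantiles}

The quantile estimator below is the monotone rearrangement of \cite{CFG}.

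\begin{thm}\label{stats}
Assume digit masking and a continuous $G$.
\begin{enumerate}
\item[(a)] For $\varphi\in C^1[0,1]$, the statistic $\hat\varphi(Z)=\varphi(1)-\int_0^1\varphi'(t)T_t(Z)\,dt$ has conditional mean $\varphi(X)$ and conditional variance at most $\frac{1-\beta}{4\beta}(\int|\varphi'|)^2$.
\item[(b)] Let $X'$ be an unmasked variable of finite variance. Then $X'\hat\varphi(Z)$ and $X'T_t(Z)$ have finite variance and are unbiased for $E[X'\varphi(X)]$ and $E[X'\,\I[X\le t]]$ respectively.
\item[(c)] Suppose that $G$ has density at least $g_0>0$ on $[0,1)$. For $0<\alpha<1$, let $\xi_\alpha$ be its $\alpha$-quantile and put $\hat\xi_\alpha=\int_0^1\I[\hat G(t)<\alpha]\,dt$. Then $E|\hat\xi_\alpha-\xi_\alpha|\le2/(g_0\sqrt{n\beta})$.
\item[(d)] For every $n$, the interval $\hat G(t)\pm(4n\beta\alpha)^{-1/2}$ covers $G(t)$ with probability at least $1-\alpha$. For $n\ge2$, the sample variance $\hat s^2$ of the $T_t(Z_i)$ is unbiased for $n\Var\hat G(t)$. If $0<G(t)<1$, then $\sqrt n(\hat G(t)-G(t))/\hat s$ is asymptotically standard normal.
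\end{enumerate}
\end{thm}

Parts (a) and (b) give unbiased raw and mixed moments, and hence a consistent estimate of correlation. Taking $X'$ to be an indicator gives the curve within any sub-population.

\subsection{Disclosure Risk}

A single digit-masking rule protects the value at all small resolutions.

\begin{thm}\label{upper}
Under digit masking there is a constant $C_\beta$ such that, for $0<d\le1/16$,
\[
R_Q(d)\le d^{\,1-\beta}\exp\Big(C_\beta\sqrt{\log(1/d)}\,\log\log(1/d)\Big).
\]
In particular, the probability of guessing $X$ exactly is zero.
\end{thm}

The main result is that this exponent cannot be improved. It makes no assumption on the form of the rule or of the estimator.

\begin{thm}\label{lower}
Let $Q$ be any masking rule, $0<\beta\le1$ and $n\ge2$. Suppose that for every $t$ some estimator based on $Z_1,\dots,Z_n$ has mean squared error for $G(t)$ at most $1/(4n\beta)$, for all $G$ with a continuous density. Then, with an absolute constant $c>0$,
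\[
R_Q(d)\ge c\,d^{\,1-\beta+11n^{-1/3}}\qquad(0<d\le1/2).
\]
If the hypothesis holds for all $n$, then $R_Q(d)\ge c\,d^{\,1-\beta}$.
\end{thm}

Theorems \ref{unb}, \ref{upper} and \ref{lower} together prove the law stated in the Introduction. They also show that exact unbiasedness costs nothing in the exponent.

Procedures that mix records, as swapping does, are not masking rules in our sense. They obey the same bound if they must preserve the curve of every sub-population.

\begin{cor}\label{any}
Let $Z$ be produced from $(x_1,\dots,x_n)$ by an arbitrary randomised procedure, and let $0<\beta\le1$. Suppose that for every $t$ and every $U\subset\{1,\dots,n\}$, including singletons, some function of $Z$ is unbiased for $\sum_{i\in U}\I[x_i\le t]$ with variance at most $|U|\frac{1-\beta}{4\beta}$, on all data sets not containing $t$. If the data are i.i.d.\ uniform, then each $X_i$ can be guessed from $Z$ to within $d\le1/2$ with probability at least $c\,d^{\,1-\beta}$.
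\end{cor}

\subsection{Several Sensitive Variables}

Now let $X\in[0,1)^k$, with joint distribution function $G$. Define masking rules as before. In \eqref{risk}, take $X$ uniform on the cube and use the maximum norm, so that $R_Q(d)$ is the chance of guessing all $k$ values. A rule is \emph{separate} if it masks the $k$ coordinates independently, each by a rule of its own.

\begin{thm}\label{klower}
Let $0<\beta\le1$ and $n\ge2$. Put $\Gamma=k!$ for a general rule $Q$, or $\Gamma=k^k$ for a separate rule. Suppose that for every $t\in[0,1)^k$ some estimator has mean squared error for $G(t)$ at most $\Gamma/(n(4\beta)^k)$, for all $G$ with a continuous density. Then there are constants $c'_k,C_k>0$, depending only on $k$, such that
\[
R_Q(d)\ge c'_k\,d^{\,k-\beta+C_kn^{-1/(3k)}}\qquad(0<d\le1/2).
\]
\end{thm}

\begin{thm}\label{kupper}
For $0<\beta\le1$ and $0<d\le1/4$ there is a rule $Q$, depending on $d$, with
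\[
R_Q(d)\le C_{k,\beta}\,d^{\,k-\beta}\log^k(1/d).
\]
Under this rule there is an unbiased estimator of $G(t)$ such that, for all $n$, all $t\in[0,1)^k$ and all $G$ with continuous marginals,
\[
n\Var\hat G(t)\le\big(1+C_k\sqrt\beta\,\big)\frac{k!}{(4\beta)^k}.
\]
\end{thm}

Thus, when the risk is held to $d^{k-\beta-o(1)}$ as $d\to0$, the best variance constant valid for all $n$ is $k!/(4\beta)^k$, up to a factor tending to one as $\beta\to0$. For $\beta<1$, separate rules cannot do better than $k^k/(4\beta)^k$. The ratio $k^k/k!$ is $2$ for two variables and $4.5$ for three. The rule in Theorem \ref{kupper} rounds the variables to random precisions and publishes one hash of all the rounded values. It leaves the digits finer than $d$ unmasked, since these do not help a guess at resolution $d$ under the uniform prior.

\section{Conclusion}

For independently masked records, keeping a fraction $\beta$ of the statistical information about the distribution curve costs a fraction $\beta$ of the digits of a value. Paying this price is enough for an exactly unbiased curve, and no value has to be published in full.

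Three limits should be kept in mind. First, the accuracy requirement is distribution-free, as it is for the empirical distribution function. The lower bounds use sharply peaked densities, and they do not exclude smaller risk when the density has a known bound. Second, they do not apply to a curator who mixes records and preserves only the curve of the whole file. Third, the upper bounds are asymptotic in $d$, and we have not tuned the rules for data recorded with few digits.

The factor $d^{o(1)}$ between Theorems \ref{upper} and \ref{lower} remains to be determined, as does the exact variance constant for $k\ge2$ at fixed $\beta$.

\section{Appendix}

\subsection{\underline{Proof of Theorem \ref{unb}}}
\begin{proof}
Let $j$ be the first position at which $x$ and $t$ differ, and let it lie in block $m$. Condition on the windows. There are three kinds of run.
\begin{itemize}
\item A run ending before $j$ has $s_I=0$.
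\item A run containing $j$ has $x_{<I}=t_{<I}$. So $D_I=1$ and $s_I=\sgn(x-t)$.
\item A run starting after $j$ lies in a block $l\ge m$ and has $x_{<I}\ne t_{<I}$. Its checks match with probability $2^{-c_l}$. So $D_I$ has mean $0$, variance $1/(2^{c_l}-1)$ and mean absolute value $2^{1-c_l}$. These variables are independent.
\end{itemize}
Since $\sum_l2^{-c_l}<\infty$, the series \eqref{est} converges almost surely and in $L^2$. Position $j$ lies in the window with probability $p_m$, so $ES_t=\sgn(x-t)$. Each block has at most two runs and $p_l\ge\beta$, so
\[
ES_t^2\le\frac1{p_m}+\sum_{l\ge m}\frac{2}{\beta^2(2^{c_l}-1)}
\le\frac1{p_m}+\sum_{l\ge m}\frac1{\beta l(l+1)}=\frac1{p_m}+\frac1{\beta m}\le\frac1\beta .
\]
The last step uses $\beta+1/m\le p_m\le1$. This gives the conditional mean and variance of $T_t$. The rest follows because $P[X=t]=0$ and the $Z_i$ are i.i.d.
\end{proof}

\subsection{\underline{Proof of Theorem \ref{stats}}}
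\begin{proof}
By Fubini's theorem, $E[\hat\varphi(Z)\mid X=x]=\varphi(1)-\int_x^1\varphi'=\varphi(x)$. Minkowski's inequality gives the variance bound in (a). Part (b) follows by conditioning on $(X,X')$, since the masking randomness is independent of the data.

For (c), note that $\xi_\alpha=\int_0^1\I[G(t)<\alpha]\,dt$. The indicators $\I[G(t)<\alpha]$ and $\I[\hat G(t)<\alpha]$ can differ only if
\[
|\hat G(t)-G(t)|\ge|G(t)-\alpha|\ge g_0|t-\xi_\alpha|.
\]
With $s=1/(2g_0\sqrt{n\beta})$, Chebyshev's inequality gives
\[
E|\hat\xi_\alpha-\xi_\alpha|\le\int_{\mathbb R}\min(1,s^2/r^2)\,dr=4s.
\]

Part (d) follows from Chebyshev's inequality and the central limit theorem. Indeed, the $T_t(Z_i)$ are i.i.d., and their variance is finite and at least $G(t)(1-G(t))$.
\end{proof}

\subsection{\underline{Proof of Theorem \ref{upper}}}
\begin{proof}
It suffices to treat small $d$. The digits of a uniform $X$ are independent fair bits. Given the windows and matrices, $Z$ is a list of linear forms in these bits over $\mathbb F_2$. There are infinitely many checks, and we must show that the late ones say little about the early digits.

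Let $h$ be the number of positions in the blocks up to $m$, and let $U$ be the first $h$ digits of $X$. Let $\mathcal L$ be the space of those forms in the first $h$ digits that are finite sums of published forms. A form $\phi$ in these digits that is not in $\mathcal L$ is independent of any finite list of published forms. By martingale convergence, $E[(-1)^{\phi(U)}\mid Z]=0$. Fourier inversion on $\mathbb F_2^h$ now gives
\begin{equation}\label{post}
P[U=u\mid Z]\le2^{-h}|\mathcal L|\qquad\text{for all }u.
\end{equation}

Call a finite set of rows of the matrices $B_I$ \emph{admissible} if its sum vanishes at every unpublished position beyond $h$. Each element of $\mathcal L$ is determined by an admissible set together with a subset of the published positions up to $h$. There are
\[
W=\sum_{l\le m}w_l\le\beta h+2m
\]
such positions.

The blocks up to $i$ contain at most $N_i=2\sum_{l\le i}c_l$ rows. So at most $2^{N_{m+1}}$ sets use only the blocks up to $m+1$. Now condition on the windows, and consider a set whose last block is $i\ge m+2$. It contains a row of block $i$, which is uniform on all positions of the earlier blocks and independent of the other rows. Block $l$ has $l-w_l$ unpublished positions, so the set is admissible with probability at most $\prod_{l=m+1}^{i-1}2^{-(l-w_l)}$. There are at most $2^{N_i}$ such sets. Therefore
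\[
E|\mathcal L|\le2^{W+N_{m+1}}\Big(1+\sum_{i\ge m+2}\ \prod_{l=m+1}^{i-1}2^{\,2c_{l+1}-(l-w_l)}\Big).
\]
We have $l-w_l\ge(1-\beta)l-2$ and $c_l=O_\beta(\log l)$. For large $m$, every factor in the product is thus at most $1/2$, and the bracket is at most $2$. Also $N_{m+1}=O_\beta(m\log m)$.

Choose the largest $m$ with $2^{-h}\ge2d$. Then $m=O_\beta(\sqrt{\log(1/d)})$ and $h\ge\log_2(1/d)-m-2$. An open interval of length $2d$ meets at most two dyadic cells of length $2^{-h}$. By \eqref{post},
\[
R_Q(d)\le2^{1-h}E|\mathcal L|\le2^{-(1-\beta)h+O_\beta(m\log m)},
\]
which is the required bound.
\end{proof}

\noindent The lower bounds rest on the following lemma. Identify $[0,1)^k$ with the torus. Let $\mathcal H_i$ be the conjugate function operator in coordinate $i$, which sends $\cos2\pi jx_i$ to $\sin2\pi jx_i$ for $j\ge1$. The lemma is of the classical type found in \cite{Pi,ESS}. We include a proof because the exact leading constant is essential.

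\begin{lem}\label{conj}
If $f$ is a smooth probability density on the torus and $f\le M$, then
\[
\int|\mathcal H_1\cdots\mathcal H_kf|\le\Big(\frac2\pi\Big)^k\frac{(\log M+3k)^k}{k!}.
\]
\end{lem}
\begin{proof}
Stein and Weiss \cite{SW} proved that a subset $E$ of the circle of normalised measure $m$ satisfies
\[
|\{|\mathcal H\I_E|>y\}|=\frac2\pi\arctan\frac{\sin\pi m}{\sinh\pi y}\qquad(y>0).
\]
The right side is at most $2m/\sinh\pi y$, which is linear in $m$. By Fubini's theorem, the same bound holds for $\mathcal H_i\I_E$ when $E$ is a subset of the $k$-torus of measure $m$.

For integers $a\ge0$, define
\[
\Phi_a(m)=\frac{m(\log(1/m)+3a)^a}{a!},\qquad \|f\|_{(a)}=\int_0^\infty\Phi_a(|\{|f|>s\}|)\,ds,
\]
with $\Phi_a(0)=0$ and $\Phi_0(m)=m$. The function $\Phi_a$ is increasing and concave on $[0,1]$, and $\Phi_a'\in L^2$. So $\|\cdot\|_{(a)}$ is a Lorentz norm, continuous on $L^2$. The norm $\|\cdot\|_{(0)}$ is the $L^1$ norm.

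Let $|E|=m>0$ and $u=\log(1/m)+3a$. Then
\[
\|\mathcal H_i\I_E\|_{(a)}\le\int_0^\infty\Phi_a\Big(\min\Big(1,\frac{2m}{\sinh\pi y}\Big)\Big)dy .
\]
We split this integral into three parts.
\begin{itemize}
\item The range $y\le2m/\pi$ contributes at most $\frac{2m}\pi\Phi_a(1)\le\frac{2m}\pi\frac{u^a}{a!}$.
\item On $2m/\pi\le y\le2/\pi$, use $\sinh\pi y\ge\pi y$ and substitute $\mu=2m/(\pi y)$. The contribution is at most
\[
\frac{2m}\pi\int_m^1\frac{\Phi_a(\mu)}{\mu^2}\,d\mu\le\frac{2m}\pi\frac{u^{a+1}}{(a+1)!}.
\]
\item For $w=\pi y-2\ge0$ we have $2/\sinh\pi y\le e^{-w}$. Also $(u+w)^a\le u^ae^{w/3}$, because $u\ge3a$. The contribution is at most
\[
\frac m\pi\int_0^\infty e^{-w}\frac{(u+w)^a}{a!}\,dw\le\frac{2m}\pi\frac{u^a}{a!}.
\]
\end{itemize}
Adding the three parts gives
\[
\|\mathcal H_i\I_E\|_{(a)}\le\frac2\pi\Psi(m),\qquad
\Psi(m)=\frac{m(\log(1/m)+3a+2)^{a+1}}{(a+1)!}.
\]
The function $\Psi$ is concave on $[0,1]$. Hence, if $m_++m_-=m\le1$,
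\[
\Psi(m_+)+\Psi(m_-)\le2\Psi(m/2)\le\Phi_{a+1}(m).
\]
Any bounded real $g$ can be written as $g=\int_0^\infty(\I[g>s]-\I[g<-s])\,ds$. Minkowski's inequality therefore yields
\[
\|\mathcal H_ig\|_{(a)}\le\frac2\pi\|g\|_{(a+1)}.
\]
Conjugates of smooth functions are smooth, so we may apply this $k$ times. We obtain $\int|\mathcal H_1\cdots\mathcal H_kf|\le(2/\pi)^k\|f\|_{(k)}$. Finally, $\int_0^M|\{f>s\}|\,ds=1$, so Jensen's inequality gives
\[
\|f\|_{(k)}\le M\Phi_k(1/M)=\frac{(\log M+3k)^k}{k!}.\qedhere
\]
\end{proof}

\subsection{\underline{Proof of Theorems \ref{lower} and \ref{klower}}}
\begin{proof}
Theorem \ref{lower} is the case $k=1$, so we treat general $k$. We construct a hard family of distributions for each $t$, and then bound its Fisher information, on average over $t$, in terms of the disclosure risk.

\medskip\noindent\emph{Step 1: the kernels.} Put $\rho=1-d$, $\ell=\log(1/d)$ and $\lambda=\ell+\log2$. The Poisson kernel and its conjugate are
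\[
P(r)=1+2\sum_{j\ge1}\rho^j\cos2\pi jr,\qquad
\kappa(r)=2\sum_{j\ge1}\rho^j\sin2\pi jr=\frac{2\rho\sin2\pi r}{1-2\rho\cos2\pi r+\rho^2}.
\]
Let $b(t)=\int_0^t\kappa(r)\,dr$. The function $\kappa$ is odd, and positive on $(0,1/2)$. Termwise integration gives
\begin{equation}\label{AB}
A:=\int_0^1|\kappa|=\frac2\pi\log\frac{1+\rho}{1-\rho}\le\frac{2\lambda}\pi,
\qquad\int_0^1b(t)\,dt=\sum_{j\ge1}\frac{\rho^j}{\pi j}=\frac\ell\pi .
\end{equation}
Write $K(r)=\prod_{i=1}^k\kappa(r_i)$.

\medskip\noindent\emph{Step 2: the posterior.} Let $X$ be uniform. Let $\mu$ be the law of $Z$, and let $\nu_z$ be the conditional law of $X$ given $Z=z$. Expectations over $Z$ in this proof refer to $\mu$. Define
\[
f_z=P^{\otimes k}*\nu_z,\qquad M_z=\max f_z\ge1,\qquad v_z=K*\nu_z=\mathcal H_1\cdots\mathcal H_kf_z .
\]
Divide $[0,1)$ into $N=\lceil1/d\rceil\le2/d$ equal cells $\Delta$. The kernel $P$ has integral $1$ and total variation at most $2P(0)\le4/d$. Hence, for every $t$,
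\[
\sum_\Delta\sup_{x\in\Delta}P(t-x)\le N+4/d\le6/d.
\]
It follows that $M_z$ is at most $(6/d)^k$ times the largest $\nu_z$-probability of a product cell. The intruder can guess the centre of that cell, so
\begin{equation}\label{EM}
EM_Z\le(6/d)^kR_Q(d).
\end{equation}

Put $a(t)=E|v_Z(t)|$ and $Y=\log EM_Z+3k$. The function $M\mapsto(\log M+3k)^k$ is concave on $[1,\infty)$. Lemma \ref{conj} and Jensen's inequality give
\begin{equation}\label{abar}
\int a(t)\,dt\le\Big(\frac2\pi\Big)^k\frac{Y^k}{\Gamma}
\end{equation}
with $\Gamma=k!$.

For a separate rule, $v_Z$ and $M_Z$ are products of $k$ independent one-dimensional factors. Let $M^{(i)}$ be the factors of $M_Z$. The one-dimensional bound gives
\[
\int a\le(2/\pi)^k\prod_i(\log EM^{(i)}+3).
\]
The terms of this product add up to $Y$. By the inequality of arithmetic and geometric means, \eqref{abar} then holds with $\Gamma=k^k$.

\medskip\noindent\emph{Step 3: a hard family.} Fix $t$. For $|\theta|<1$, consider the continuous probability density
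\[
g_\theta(x)=A^{-k}\big(|K(t-x)|+\theta K(t-x)\big).
\]
Its distribution function at $t$ is affine in $\theta$, with slope $A^{-k}\prod_ib(t_i)$. When $X\sim g_\theta$, the density of $Z$ with respect to $\mu$ is
\[
\int g_\theta\,d\nu_z=A^{-k}\big(\bar v_z(t)+\theta v_z(t)\big),\qquad\bar v_z:=|K|*\nu_z\ge|v_z|.
\]
The Fisher information in one published record is therefore
\[
J(\theta)=A^{-k}E\,\frac{v_Z(t)^2}{\bar v_Z(t)+\theta v_Z(t)}\le\frac{a(t)}{A^k(1-|\theta|)},
\]
where $0/0$ is read as $0$.

Let $\eta=n^{-1/3}$. Give $\theta$ the prior density $\eta^{-1}\cos^2(\pi\theta/2\eta)$ on $[-\eta,\eta]$, whose information is $\pi^2/\eta^2$. The van Trees inequality \cite{GL} states that any estimator of an affine function of $\theta$ with slope $s$ has Bayes mean squared error at least
\[
\frac{s^2}{n\sup_{|\theta|\le\eta}J(\theta)+\pi^2/\eta^2}.
\]
Its regularity conditions hold because the likelihood is a polynomial in $\theta$ and the prior vanishes at the endpoints. By hypothesis, some estimator has error at most $\Gamma/(n(4\beta)^k)$ throughout the family. Since $1/(n\eta^2)=\eta$, we get
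\begin{equation}\label{vT}
\prod_ib(t_i)^2\le\frac{\Gamma}{(4\beta)^k}\Big(\frac{A^ka(t)}{1-\eta}+\pi^2\eta A^{2k}\Big).
\end{equation}

\medskip\noindent\emph{Step 4: averaging over $t$.} Integrate \eqref{vT} over the cube. By \eqref{AB} and the Cauchy--Schwarz inequality, the left side integrates to at least $(\ell/\pi)^{2k}$. Using \eqref{AB} and \eqref{abar} on the right side gives
\[
\beta^k\ell^{2k}\le\frac{\lambda^kY^k}{1-\eta}+\Gamma\pi^2\eta\lambda^{2k}.
\]
Multiply by $1-\eta$, use $\beta\ell^2\le\lambda^2$, and put $\delta=((1+\Gamma\pi^2)\eta)^{1/k}$. Then
\[
(\beta\ell^2/\lambda)^k\le Y^k+(\delta\lambda)^k\le(Y+\delta\lambda)^k .
\]
Since $\ell^2/\lambda\ge\ell-\log2$, it follows that
\[
Y\ge(\beta-\delta)\ell-(\beta+\delta)\log2.
\]
Combining this with \eqref{EM},
\[
R_Q(d)\ge6^{-k}e^{-3k}2^{-\beta-\delta}\,d^{\,k-\beta+\delta}.
\]
Here $\delta\le C_kn^{-1/(3k)}$, and $\delta\le11n^{-1/3}$ when $k=1$. This proves both bounds. Letting $n\to\infty$ gives the last statement of Theorem \ref{lower}.
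\end{proof}

\subsection{\underline{Proof of Corollary \ref{any}}}
\begin{proof}
Fix $i$ and draw the other data values uniformly. The map $x_i\mapsto Z$ is then a masking rule $Q$. For $x_i\ne t$, the estimator belonging to $U=\{i\}$ has conditional mean $\I[x_i\le t]$ and conditional variance at most $(1-\beta)/(4\beta)$ given $x_i$. Its average over $N$ independent records masked by $Q$ thus estimates $G(t)$ with mean squared error at most $1/(4N\beta)$, for every $N$. Now apply Theorem \ref{lower}.
\end{proof}

\subsection{\underline{Proof of Theorem \ref{kupper}}}
\begin{proof}
Put $h=\lfloor\log_2(1/2d)\rfloor$ and $L=\lceil\beta h\rceil$. The first $h$ digits of a coordinate form its \emph{head}, and the remaining digits its \emph{tail}. For a non-empty set $J\subset\{1,\dots,k\}$ with $r$ elements, put
\[
p_J=\binom{L-1+r}{r}(h+L)^{-r}\ge\frac1{r!}\Big(\frac\beta{1+\beta}\Big)^r,\qquad
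W_J=\frac{r!\,(1+\beta)^{r+1}}{\beta^r}\ge\frac{1+\beta}{p_J}.
\]
Let $\omega_J$ be probabilities proportional to $\sqrt{W_J}$, and let
\[
q=1+\Big\lceil\frac{L^k2^L}{\beta\min_Jp_J}\Big\rceil\le C_{k,\beta}\,h^k2^{\beta h}.
\]

\medskip\noindent\emph{The rule.} Draw $J$ with probability $\omega_J$. For $i\in J$, draw $a_i$ independently and uniformly from $\{1,\dots,h+L\}$. Let $u(x)$ be the list of the first $\min(a_i,h)$ digits of $x_i$, for $i\in J$. Draw a uniformly random function $F$ from all lists of this shape to $\{1,\dots,q\}$. Publish $J$, $a$, $F$, the value $F(u(x))$ and the tails.

\medskip\noindent\emph{The risk.} For uniform $X$, the heads are uniform on $2^{kh}$ values. They are independent of the published list with $F(u(X))$ removed, and $F(u(X))$ takes only $q$ values. So the heads can be guessed with probability at most $q2^{-kh}$. An open cube of side $2d$ meets at most $2^k$ cells of side $2^{-h}$. Hence $R_Q(d)\le2^kq2^{-kh}$, which is the stated bound.

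\medskip\noindent\emph{The estimator.} Fix $t$, and suppose that $x_i\ne t_i$ for all $i$. Let $j_i(x)$ be the first position at which the heads of $x_i$ and $t_i$ differ, or $h+1$ if they agree. Call $j\in\{1,\dots,h+1\}^J$ \emph{visible} if
\[
j_i\le a_i\ \text{ for all }i\in J\qquad\text{and}\qquad\sum_{i\in J}(a_i-j_i)\le L-1 .
\]
Given $J$, each $j$ is visible with probability exactly $p_J$.

Call a list $u$ a \emph{candidate} if there is a visible $j$ with the following property. For each $i\in J$, the $i$th string of $u$ first differs from $t_i$ at position $j_i$ when $j_i\le h$, and equals the head of $t_i$ when $j_i=h+1$. Such a $j$ is determined by $u$. In particular, $u(x)$ is a candidate exactly when $j(x)$ is visible. There are at most $L^k$ visible vectors, and each accounts for at most $2^L$ lists. So there are at most $L^k2^L$ candidates.

For a candidate $u$, let $\sigma(u)$ be a product of signs, one for each $i\in J$. If $j_i\le h$, the sign compares the $i$th string with $t_i$ at position $j_i$. If $j_i=h+1$, it compares the published tail of $x_i$ with the tail of $t_i$. When $u(x)$ is a candidate, $\sigma(u(x))=\prod_{i\in J}\sgn(x_i-t_i)$. Define
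\[
S_J=\frac1{p_J}\sum_{u\text{ candidate}}\sigma(u)\,\frac{q\,\I[F(u)=F(u(x))]-1}{q-1}.
\]
The fraction equals $1$ for $u=u(x)$. Given $J$, $a$ and $F(u(x))$, the other fractions are independent, with mean $0$ and variance $1/(q-1)$. Therefore
\[
E[S_J\mid J]=\prod_{i\in J}\sgn(x_i-t_i),\qquad
E[S_J^2\mid J]\le\frac1{p_J}+\frac{L^k2^L}{p_J^2(q-1)}\le W_J .
\]

Finally, put $T_t=2^{-k}\big(1+(-1)^{|J|}S_J/\omega_J\big)$. Summing over $J$ gives
\[
ET_t=\prod_{i=1}^k\frac{1-\sgn(x_i-t_i)}2=\I[x\le t]
\]
and
\[
E(T_t-2^{-k})^2\le4^{-k}\sum_J\frac{W_J}{\omega_J}=4^{-k}\Big(\sum_J\sqrt{W_J}\Big)^2
\le\big(1+C_k\sqrt\beta\,\big)\frac{k!}{(4\beta)^k}.
\]
In the last step, the full set has $W_J=k!(1+\beta)^{k+1}\beta^{-k}$, while every other set has $W_J=O_k(\beta^{1-k})$. If $G$ has continuous marginals, then almost surely $X$ differs from $t$ in every coordinate. The average of $T_t$ over the $n$ records is the required estimator.
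\end{proof}

\end{document}
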